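# Optimal almost sure rates of global stochastic approximation with the uniform design

Claude

*Autonomous unpublished manuscript*

CONTENTS

1. Intuitive background. The problem and the results
2. Structure of admissible processes
3. The fundamental lower bound
4. Construction of optimal processes
5. The record process

References

## 1. Intuitive background. The problem and the results

A function $F$ on an abstract probability space is to be maximized, and its values can be observed only with an additive random error. Zieliński [13] introduced *global stochastic approximation processes* for this purpose. At each step a new point is drawn at random and observed once. It then either replaces the current approximation $X_n$ or is rejected. Only the current approximation may be observed again.

For unbounded errors, [13] obtains a limit distribution which favours high values of $F$, and shows that the class of processes considered there has no best element. For bounded errors it obtains convergence with probability one, without a rate. The process used in the proof of the latter result ([13], formula (16)) is, apart from random pauses, the *record process*, which holds the point with the largest observation so far. Writing $\Delta_n=\operatorname{ess\,sup}F-F(X_n)$, we are led to the following problem:

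(P) *New points are drawn uniformly, and a point must be adopted on the strength of one observation. The rule of adoption is otherwise arbitrary. For which sequences $\varepsilon_n$ can one achieve $\Delta_n\le\varepsilon_n$ for all large $n$, with probability one?*

Consider standard normal errors. Even the largest of $n$ observations typically belongs to a point whose value falls short of the maximum by an amount of order $1/\sqrt{2\log n}$. On this scale the shortfall has an exponential tail, so every adoption is a gamble. The record process gambles about $\log n$ times in $n$ steps. The scale changes so slowly, however, that roughly $\log\log n$ gambles should suffice. A process which learns the values of its points and keeps the lucky ones might need fewer still. We shall determine exactly how much can be saved.

Earlier work follows two lines. In the first, each point is observed once and the best observation is selected. Consistency of this rule is connected with the stability of sample maxima (see Devroye and Krzyżak [4]). Han, Feng and Wang [7] give a polynomial rate in probability, up to logarithmic factors, for bounded errors. The almost sure behaviour of the extreme observation itself is classical (Robbins and Siegmund [9]).

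In the second line, a candidate may be observed many times before it is adopted. Here belong Yakowitz and Lugosi [10], Chia and Glynn [3], and the recent almost sure convergence theorems of Zhou and Jiang [11] and Zhou and Spall [12]. So does the theory of infinitely many-armed bandits (Carpentier and Valko [2], Gong and Sellke [6]), whose lower bounds concern the point returned at the end of a run. Bounds at a fixed time cannot settle (P), as we shall see at the end of Chapter 3. We know of no earlier solution of (P).

We assume throughout that the errors have a log-concave density and that $\operatorname{ess\,sup}F-F$ has a density of order $u^{d-1}$ near zero. Results 1°–3° concern errors with a regular *thin tail* (assumption (A3) below). This class contains the normal law and also some bounded laws. Let $b_n$ be the hazard rate of the errors at their upper $1/n$-quantile. The results are:

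1° Let $\varphi(r)=O(\log r)$ increase to infinity. The sequence $\varepsilon_n=\varphi(\log b_n)/b_n$ can be achieved if and only if
$$\int^\infty \frac{\varphi(r)^{d-1}e^{-\varphi(r)}}{\log\varphi(r)}\,dr<\infty .$$
The lower bound holds even for processes which have unlimited memory, know the distribution of $F$, and are told the exact value of every point they adopt (Theorem 1). One process, depending only on the error law, achieves all the achievable sequences of this form (Theorem 2).

2° If no point may be observed twice, the same holds with the integrand $\varphi^de^{-\varphi}$ (Theorems 1 and 2).

3° The optimal rate is therefore $(\log\log b_n)/b_n$, with constant one. If $b_n/\log\log n\to\infty$, the record process has the slower rate $(\log\log n)/b_n$ (Theorem 3). For standard normal errors the two rates are
$$\frac{\log\log\log n}{\sqrt{2\log n}}\qquad\text{and}\qquad\frac{\log\log n}{\sqrt{2\log n}} .$$

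4° If instead the errors are bounded above and their density behaves like a power at the endpoint, the record process is optimal, constant included, among processes which never go back to an earlier point (Theorem 4).

## 2. Structure of admissible processes

Let $(\mathfrak X,\mathfrak B,\mu)$ be a probability space and $F$ a measurable function with $F_0=\operatorname{ess\,sup}F<\infty$. Let $\xi_1,\xi_2,\dots$ be independent points with distribution $\mu$, and let $Y_n=F(\xi_n)+Z_n$. The errors $Z_n$ are independent, identically distributed and independent of the points. We call $U_n=F_0-F(\xi_n)$ the *gap* of $\xi_n$ and denote its distribution by $\nu$. The following two assumptions are always in force.

(A1) On some interval $[0,u_0]$ the measure $\nu$ has a density $f(u)\asymp u^{d-1}$, where $d>0$.

(A2) The errors have mean zero and a log-concave density $g$.

Here $\asymp$ means that the ratio lies between two positive constants. Constants $c,C$ may change from line to line. For a smooth function on a $k$-dimensional cube whose only global maximum is interior and non-degenerate, (A1) holds with $d=k/2$.

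Let $l\le\infty$ be the upper endpoint of the errors. For $s>0$ define $z(s)$ and $b(s)$ by
$$P\{Z_1>z(s)\}=e^{-s},\qquad b(s)=e^sg(z(s)).$$
Thus $b(s)$ is the hazard rate at $z(s)$, and $z'=1/b$. By (A2), $b$ is continuous and non-decreasing. We consider two kinds of errors.

(A3) *Thin tail:* $b(s)\to\infty$, and for some $K>0$ the function $s^{-K}b(s)$ is eventually non-increasing.

(A4) *Power edge:* $l<\infty$ and $g(l-t)\asymp t^{\beta-1}$ as $t\downarrow0$, where $\beta\ge1$.

Densities proportional to $\exp(-|y|^\alpha)$ with $\alpha>1$, or to $\exp(-1/(1-y^2))$ on $(-1,1)$, satisfy (A3). Uniform and triangular densities satisfy (A4).

DEFINITION 1. Let $\zeta$ be a random element independent of all $\xi_n$ and $Z_n$. A process $X_n=\xi_{\kappa_n}$, $1\le\kappa_n\le n$, is *admissible* if $\kappa_n$ is measurable with respect to
$$\mathfrak A_n=\sigma\big(\zeta,\ Y_1,\dots,Y_n,\ F(X_1),\dots,F(X_{n-1})\big).$$
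It is *simple* if $\kappa_n$ is measurable with respect to $\sigma(\zeta,Y_1,\dots,Y_n)$. It is *without return* if $\kappa_n\in\{\kappa_{n-1},n\}$. We put $\Delta_n=F_0-F(X_n)$.

The rule may depend on $g$, $F_0$ and $\nu$, but it does not see the positions of the points. Any number of repeated observations at adopted points is covered, since their errors can be included in $\zeta$. In particular, the processes (1), (9) and (16) of [13], with uniform design and uniform initial point, are admissible and without return.

We shall use three facts. Let
$$\pi_z(du)=\frac{g(z+u)\,\nu(du)}{\int g(z+v)\,\nu(dv)}$$
whenever the denominator is positive.

(a) Given $\zeta$ and all the $Y_k$, the gaps $U_k$ are independent with distributions $\pi_{Y_k-F_0}$. Moreover, $\pi_z$ decreases stochastically as $z$ increases. Indeed, for $z<z'$ and $u<u'$, log-concavity gives $g(z+u)g(z'+u')\le g(z+u')g(z'+u)$, which is the monotone likelihood ratio property.

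(b) On the event $N_n=\{\kappa_n\notin\{\kappa_1,\dots,\kappa_{n-1}\}\}$, the conditional distribution of $\Delta_n$ given $\mathfrak A_n$ is $\pi_{Y_{\kappa_n}-F_0}$. This follows from (a): for fixed $\zeta$ and $Y_1,Y_2,\dots$, the event $\{\kappa_1=k_1,\dots,\kappa_n=k_n\}$ depends only on $U_{k_1},\dots,U_{k_{n-1}}$.

(c) Let $(\mathfrak F_n)$ be a filtration and let $D_n\ge0$ be $\mathfrak F_{n+1}$-measurable. Then $\sum D_n<\infty$ almost surely on the event $\{\sum E[D_n|\mathfrak F_n]<\infty\}$. If the $D_n$ are indicators, the two series almost surely converge or diverge together. This is Lévy's extension of the Borel–Cantelli lemma; see [8], Chapter VII.

## 3. The fundamental lower bound

In this chapter and the next we assume (A3). For large $s\le s'$ it gives
$$1\le b(s')/b(s)\le(s'/s)^K. \tag{1}$$
Hence $b(s)=O(s^K)$, and $b(s')/b(s)=1+O(s^{-1}\log s)$ whenever $s'=s+O(\log s)$. Put
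$$\Pi_s=\pi_{z(s)},\qquad S(y)=P\{Y_1>y\},\qquad \Gamma_d(x)=\int_x^\infty t^{d-1}e^{-t}\,dt .$$
We have $\Gamma_d(x)\asymp x^{d-1}e^{-x}$ for $x\ge1$. A bounded change of $x$ changes $\Gamma_d(x)$ by a bounded factor.

LEMMA 1. *Write $b=b(s)$ and $M=\min(\sqrt s,u_0b)$. For large $s$,*
$$S(F_0+z(s))\asymp e^{-s}b^{-d}, \tag{2}$$
$$\Pi_s\{u>x/b\}\asymp\Gamma_d(x)\quad\text{uniformly in }0\le x\le M/4, \tag{3}$$
$$\int\log^+\frac1{bu}\,\Pi_s(du)\le C. \tag{4}$$

Proof. For $0\le t\le2\sqrt s$, (1) gives
$$b\cdot\big(z(s+t)-z(s)\big)=\int_0^t\frac{b(s)}{b(s+v)}\,dv=t+O(1),\qquad \frac{g(z(s+t))}{g(z(s))}=e^{-t}\,\frac{b(s+t)}{b(s)}\asymp e^{-t}.$$
Hence $g(z(s)+x/b)\asymp g(z(s))e^{-x}$ for $0\le x\le\sqrt s$. Concavity of $\log g$ then gives $g(z(s)+x/b)\le g(z(s))e^{-x/2}$ for $x\ge\sqrt s$. Also, $P\{Z_1>z(s)+x/b\}$ is at least $ce^{-s}$ for $x\le1$. It is at most $e^{-s-x}$ for all $x\ge0$, because the hazard rate is non-decreasing.

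By (A1), $\nu[0,1/\lambda]\asymp\int e^{-\lambda u}\nu(du)\asymp\lambda^{-d}$ as $\lambda\to\infty$. This proves (2) and shows that the denominator of $\Pi_s$ is of order $g(z(s))b^{-d}$. Under $\Pi_s$ the variable $bu$ therefore has a density of order $t^{d-1}e^{-t}$ on $(0,M)$. Its remaining mass is at most
$$Cb^d\int_{bu\ge M}e^{-bu/2}\nu(du)\le Ce^{-M/3}\,b^d\int e^{-bu/6}\nu(du)\le Ce^{-M/3}=o\big(\Gamma_d(M/4)\big).$$
Both (3) and (4) follow. ∎

By (1) and (3), for every fixed $A$ and all large $s$,
$$\Pi_{s'}\{u>x/b(s)\}\asymp\Gamma_d(x)\qquad\text{if }|s'-s|\le A\log s,\quad 0\le x\le A\log\log b(s). \tag{5}$$

Put $b_n=b(\log n)$ and $r_n=\log b_n$. Then $r_n\uparrow\infty$ and $r_{n+1}-r_n=O(1/n)$.

DEFINITION 2. Let $\Phi$ be the class of non-decreasing functions $\varphi$, defined for large $r$, such that $\varphi(r)\to\infty$ and $\varphi(r)=O(\log r)$. For $\varphi\in\Phi$ put
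$$\varepsilon_n=\frac{\varphi(r_n)}{b_n},\qquad I(\varphi)=\int^\infty\frac{\varphi(r)^{d-1}e^{-\varphi(r)}}{\log\varphi(r)}\,dr,\qquad J(\varphi)=\int^\infty\varphi(r)^de^{-\varphi(r)}\,dr .$$

Both integrals converge for $\varphi=2\log r$, so the growth restriction includes the critical range.

THEOREM 1. *Assume* (A1)–(A3) *and let $\varphi\in\Phi$.*

(i) *If $I(\varphi)=\infty$, then for every admissible process, with probability one, $\Delta_n>\varepsilon_n$ infinitely often.*

(ii) *If $J(\varphi)=\infty$, the same holds for every simple process.*

Proof. Let $\Omega_0$ be the event that $\Delta_n\le\varepsilon_n$ for all large $n$.

1. Put $s_n=\log n+2\log\log n$ and $E_n=\{\max_{k\le n}Y_k\le F_0+z(s_n)\}$. We have $Y_k-F_0\le Z_k<l$, $\sum e^{-s_n}<\infty$ and $z(s_n)\uparrow l$. So almost surely $E_n$ occurs for all large $n$.

On $N_n\cap E_n\in\mathfrak A_n$, facts (a) and (b) show that the conditional distribution of $\Delta_n$ is stochastically at least $\Pi_{s_n}$. By (4) and (5), on this event and for large $n$,
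$$P\{\Delta_n>\varepsilon_n\,|\,\mathfrak A_n\}\ge c\,\Gamma_d(\varphi(r_n)),\qquad E\Big[\log^+\frac1{b_n\Delta_n}\,\Big|\,\mathfrak A_n\Big]\le C. \tag{6}$$

2. To prove (i) we construct a measure of progress whose expected increase at any step is at most a constant times the risk taken at that step. The function
$$\psi(r)=\Gamma_d(\varphi(r))/\log\varphi(r)$$
is non-increasing for large $r$; extend it as a constant to small $r$. Put
$$\Psi(u)=\int_0^{\log^+(1/u)}\psi(2v)\,dv,\qquad D_n=1_{N_n\cap E_n}\big(\Psi(\Delta_n)-\Psi(\varepsilon_{n-1})\big)^+ .$$
Since $I(\varphi)=\infty$, we have $\Psi(u)\to\infty$ as $u\to0$.

For large $n$ we have $2\log(1/\varepsilon_{n-1})\ge r_n$ and $b_n\varepsilon_{n-1}\le2\varphi(r_n)$. Hence
$$D_n\le1_{N_n\cap E_n}\,\psi(r_n)\Big(\log\big(2\varphi(r_n)\big)+\log^+\frac1{b_n\Delta_n}\Big),$$
and (6) yields
$$E[D_n|\mathfrak A_n]\le C\,P\{\Delta_n>\varepsilon_n\,|\,\mathfrak A_n\}.$$
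By (c), the right-hand side is summable almost surely on $\Omega_0$. By (c) again, so is $D_n$.

Let $\Delta_n^*=\min_{k\le n}\Delta_k>0$. This minimum can decrease only on $N_n$. On $\Omega_0$, for large $n$, we have $\Delta_{n-1}^*\le\varepsilon_{n-1}$, and therefore $\Psi(\Delta_n^*)-\Psi(\Delta_{n-1}^*)\le D_n$. Thus $\Psi(\Delta_n^*)$ is bounded almost surely on $\Omega_0$. But $\Delta_n^*\to0$ on $\Omega_0$, so $P(\Omega_0)=0$.

3. To prove (ii), condition on $\zeta$ and all the $Y_k$. The indices $\kappa_n$ are now fixed and the gaps are independent. Suppose that $\Omega_0$ has positive conditional probability. Then no index is used infinitely often, since $U_k>0$ and $\varepsilon_n\to0$.

For each index $k$ which is used, let $T_k$ and $T_k'$ be the first and last times of its use. The events $\{U_k>\varepsilon_{T_k'}\}$ are independent, and on $\Omega_0$ only finitely many occur. Their probabilities are therefore summable. Put
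$$a_k=r_{T_k},\qquad a_k'=r_{T_k'+1},\qquad x_k=\varphi(a_k')\,e^{-(a_k'-a_k)} .$$
The intervals $[a_k,a_k']$ cover a half-line, and $a_k\to\infty$. Since $\varphi(r)=O(\log r)$, we have $x_k=O(\log a_k)$. For large $k$,
$$b_{T_k}\varepsilon_{T_k'}\le x_k\big(1+O(1/T_k)\big)\le x_k+1.$$
As $E_{T_k}$ occurs for large $k$, fact (a) and (5) give $\sum\Gamma_d(x_k)<\infty$. In particular $x_k\to\infty$. So for large $k$ we have $x_k\ge d$, and also $a_k'\le2a_k$, by the definition of $x_k$ and the growth bound on $\varphi$.

Let $\chi=\varphi^de^{-\varphi}$. Since $t^de^{-t}$ decreases for $t\ge d$, for large $k$ we obtain
$$\Gamma_d(x_k)\ge\int_{x_k}^{\varphi(a_k')}t^de^{-t}\,\frac{dt}t\ge(a_k'-a_k)\chi(a_k')\ge\int_{a_k}^{a_k'}\chi(2r)\,dr .$$
Summation gives $J(\varphi)<\infty$, contrary to the hypothesis. ∎

Theorem 1 has no counterpart at a fixed time. Consider the following admissible process. In each interval $[2^j,2^{j+1})$ it waits until a uniformly chosen moment of the first half. It then adopts every new point until it meets a gap below $2^{-j/(2d)}$ or the interval ends. Such a search takes $O(2^{j/2})$ steps on average, so a given time $n$ falls within a search with probability tending to zero. Hence $\Delta_n=O(n^{-1/(2d)})$ in probability. Almost surely, by Theorem 1, no admissible process has even $\Delta_n=O(1/b_n)$, although $b_n$ is at most a power of $\log n$.

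## 4. Construction of optimal processes

**4.1. Description of the processes.** Let $n_j$ be the first $n$ with $r_n\ge j/\log j$, and put
$$t_j=r_{n_j},\qquad m_j=\lfloor n_j/\log n_j\rfloor .$$
By (1), $\log n_j\ge ce^{t_j/K}$, so $\log n_j$ grows faster than any power of $j$. Since $t_j=j/\log j+O(1/n_j)$, we have
$$t_{j+1}-t_j\sim1/\log j,\qquad\log t_j\sim\log j. \tag{7}$$
By (1) again, $\log n_{j-1}\le(1-c/\log j)\log n_j$. Hence $n_{j-1}<m_j$ and $3m_j<n_j$ for large $j$. We use only such $j$.

*Stage $j$* consists of the times $m_j<n\le n_j$ and has three parts:

1° during $(m_j,2m_j]$ it is decided whether a replacement is *ordered*;

2° during $(2m_j,3m_j]$ the largest $Y_n$ is noted;

3° if a replacement was ordered, the process adopts the first $\xi_n$ with $3m_j<n\le n_j$ whose observation exceeds that largest value, if there is one.

The process starts at $\xi_1$ and makes no other moves. Parts 2° and 3° form the familiar rule of the secretary problem [5].

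The *scheduled process* orders a replacement at every stage. It is simple, and it uses the observations only through comparisons.

The *checking process* observes its current point afresh once at each step of part 1°. It forms the estimate $\hat\Delta_j$ of Lemma 3 below and orders a replacement if and only if
$$b_{n_j}\hat\Delta_j>\tfrac14\log j. \tag{8}$$

Both processes are without return, and both depend only on $g$.

**4.2. Two auxiliary lemmas.** Let $\eta_j$ be $b_{n_j}$ times the gap of the point which part 3° would select, whether or not a replacement was ordered. Put $\eta_j=\infty$ if there is no such point. This variable is independent of everything that happens up to time $2m_j$.

LEMMA 2. *For every fixed $A$ and all large $j$, we have $P\{\eta_j>x\}\le C\,\Gamma_d(x)$ for $0\le x\le A\log j$.*

Proof. Write $n=n_j$, $m=m_j$, $s=\log n$ and $s'=s-(Kd+3)\log s$. No point is selected with probability $m/(n-2m)=O(1/s)$. By (2), $mS(F_0+z(s'))\ge cs^2$. So the maximum in part 2° exceeds $F_0+z(s')$ except with probability $O(1/s)$.

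Outside these two events, given all the $Y_k$, the selected gap is stochastically at most $\Pi_{s'}$. By (5) and (7), $P\{\eta_j>x\}\le C\Gamma_d(x)+O(1/s)$. Finally, $1/s=o(\Gamma_d(A\log j))$, since $s$ grows faster than any power of $j$. ∎

LEMMA 3. *There are estimates $\hat\Delta_j$, computed from $g$ and the observations of part 1°, with the following property. For every $F$ satisfying* (A1) *there is a constant $C$ such that, almost surely, $b_{n_j}|\hat\Delta_j-\Delta_{m_j}|\le C$ for all large $j$.*

Proof. We keep the notation $n,m,s$. Since $\sum1/\log n_j<\infty$, events of probability $O(1/s)$ may be discarded. By Chebyshev's inequality, the mean of the $m$ fresh observations differs from $F(X_m)$ by at most $1/b_n$, except with probability $O(b_n^2/m)=O(1/s)$. It remains to estimate $F_0$ with error $O(1/b_n)$.

Let $\sigma_1=s/2$ and choose $\sigma_2<\sigma_1$ with $b(\sigma_2)=b(\sigma_1)/2$. This is possible for large $j$, and $\sigma_2\to\infty$. For $\sigma\in\{\sigma_1,\sigma_2\}$ let $y(\sigma)$ be the $k$-th largest of $Y_{m+1},\dots,Y_{2m}$, where $k=\lceil me^{-\sigma}\rceil\ge s$. Then $S(y(\sigma))$ is the $k$-th smallest of $m$ independent uniform variables. By Chebyshev's inequality it lies between $e^{-\sigma}/2$ and $2e^{-\sigma}$, except with probability $O(1/s)$.

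Put $\sigma^\pm=\sigma-d\log b(\sigma)\pm L$. By (1) and (2), $S(F_0+z(\sigma^\pm))\asymp e^{-\sigma\mp L}$ for large $j$, with constants independent of $L$. For a sufficiently large constant $L$ it follows that $z(\sigma^-)\le y(\sigma)-F_0\le z(\sigma^+)$. Using $z'=1/b$ and (1), we get
$$G(\sigma):=b(\sigma)\big(y(\sigma)-z(\sigma)\big)=b(\sigma)F_0-d\log b(\sigma)+O(1).$$
In the difference $G(\sigma_1)-G(\sigma_2)$ the logarithmic terms reduce to the constant $-d\log2$. Since $b(\sigma_2)\ge2^{-K-1}b_n$,
$$\hat F_0:=\frac{G(\sigma_1)-G(\sigma_2)}{b(\sigma_2)}=F_0+O(1/b_n).$$
We take for $\hat\Delta_j$ the difference between $\hat F_0$ and the mean of the fresh observations. ∎

**4.3. Optimality.**

THEOREM 2. *Assume* (A1)–(A3) *and let $\varphi\in\Phi$.*

(i) *If $I(\varphi)<\infty$, then for the checking process, with probability one, $\Delta_n\le\varepsilon_n$ for all large $n$.*

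(ii) *If $J(\varphi)<\infty$, the same holds for the scheduled process.*

Proof. We use the functions $\psi$ and $\chi$ from the proof of Theorem 1.

1. In both cases $\psi$ is monotone and integrable, so $r\psi(r)\to0$. Hence $\varphi(r)\ge(1-o(1))\log r$. Put $\varphi_j=\varphi(t_{j-1})$. By (7), $\frac12\log j\le\varphi_j\le C\log j$ for large $j$, and there is a constant $B$ such that
$$\varepsilon_n\ge\varphi_je^{-t_{j+1}}\ge(\varphi_j-B)/b_{n_j}\qquad\text{for }n_{j-1}\le n\le n_{j+1}. \tag{9}$$

Let $O_j$ be the event that a replacement is ordered at stage $j$. It suffices to prove
$$\sum_j1_{O_j}\Gamma_d(\varphi_j)<\infty\quad\text{almost surely.} \tag{10}$$
Indeed, by Lemma 2 and (c), only finitely many of the events $O_j\cap\{\eta_j>\varphi_j-B\}$ then occur. If $O_j$ does not occur and $j$ is large, (8) and Lemma 3 give $b_{n_j}\Delta_{n_j}\le\frac14\log j+C$. In either case
$$\Delta_{n_j}\le(\varphi_j-B)/b_{n_j}\quad\text{for all large }j.$$
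For $n_j\le n\le n_{j+1}$ the point $X_n$ is $X_{n_j}$ or $X_{n_{j+1}}$. Applying (9) to $j$ and to $j+1$ gives $\Delta_n\le\varepsilon_n$.

2. In case (ii), (10) follows from
$$\Gamma_d(\varphi_j)\le C\,\frac{\chi(t_{j-1})}{\log j}\le C\int_{t_{j-2}}^{t_{j-1}}\chi(r)\,dr .$$

3. In case (i), divide the stages into consecutive blocks. The block beginning at stage $i$ consists of all $j\ge i$ with $t_j\le t_i+\frac12\log\log i$. By Lemma 2 there is an $x_0$ such that $P\{\eta_j\le x_0\}\ge\frac12$ for large $j$. Call an order at stage $j$ *successful* if $\eta_j\le x_0$.

Let $Q_i$ be the number of orders in the block which are not preceded, within the block, by a successful order. At most one of these is successful, and each is successful with conditional probability at least $\frac12$. Hence $EQ_i\le2$.

The gap $u$ obtained from a successful order satisfies $b_{n_j}u\le x_0\sqrt{\log i}$ at every later stage $j$ of the block. By (8) and Lemma 3, almost surely for large $i$, no further order is given in that block. The block then contributes at most $Q_i\Gamma_d(\varphi_i)$ to (10).

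Let $i'$ be the first stage of the preceding block. By (7), $t_{i-1}-t_{i'}\ge c\log\log i\ge c'\log\varphi_i$. Consequently
$$\Gamma_d(\varphi_i)=\psi(t_{i-1})\log\varphi_i\le C\int_{t_{i'}}^{t_{i-1}}\psi(r)\,dr .$$
These intervals are disjoint and $I(\varphi)<\infty$. So the sum of $Q_i\Gamma_d(\varphi_i)$ over the blocks has finite expectation, and (10) follows. ∎

Thus, for every $F$ satisfying (A1) and every $\varphi\in\Phi$, the checking process achieves $\varepsilon_n$ with probability one as soon as any admissible process achieves it with positive probability. In this sense an optimal process exists, in contrast with the class and the criterion studied in Section 4.5 of [13].

Taking $\varphi(r)=\theta\log r$ with $\theta$ close to one, we obtain the following.

COROLLARY. *Under* (A1)–(A3), *every admissible process satisfies*
$$\limsup_{n\to\infty}\frac{b_n\Delta_n}{\log\log b_n}\ge1\quad\text{almost surely.}$$
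*Equality holds for the scheduled process and for the checking process.* ∎

As an example take standard normal errors, and write $\log_k$ for the $k$ times iterated logarithm. Here $b_n=\sqrt{2\log n}\,\big(1+O(\log_2n/\log n)\big)$. Adding a constant to $\varphi$ does not affect the convergence of $I$ or $J$. Hence the sequence
$$\frac{\log_3n+d\log_4n+a\log_5n}{\sqrt{2\log n}}$$
can be achieved by an admissible process if and only if $a>0$. For simple processes, $d$ must be replaced by $d+1$ and the condition becomes $a>1$.

## 5. The record process

In the record process, $\kappa_n$ is the index of the largest of $Y_1,\dots,Y_n$. This process is simple and without return.

**5.1. Thin tail.**

THEOREM 3. *Assume* (A1)–(A3) *and $b_n/\log\log n\to\infty$. Then the record process satisfies*
$$\limsup_{n\to\infty}\frac{b_n\Delta_n}{\log\log n}=1\quad\text{almost surely.}$$

Proof. Let $T_k$ be the time of the $k$-th record. We use two classical facts about records from a continuous distribution ([1], Chapter 2): $\log T_k\sim k$ almost surely (Rényi's theorem), and the variables $-\log S(Y_{T_k})$ are the partial sums of independent standard exponential variables.

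For large $k$ write $Y_{T_k}=F_0+z(\sigma_k)$. By (2), $\sigma_k\sim k$. For $T_k\le n<T_{k+1}$ we therefore have $\log\log n\sim\log k$ and, by (1), $b_n\sim b(\sigma_k)$.

Given all the observations, the gaps $U_{T_k}$ are independent with distributions $\Pi_{\sigma_k}$. The hypothesis on $b_n$ allows us to use (3) with $x=\theta\log k$. The series $\sum\Gamma_d(\theta\log k)$ converges for $\theta>1$ and diverges for $\theta<1$. The Borel–Cantelli lemmas complete the proof. ∎

Since $\log\log b_n\le\log_3n+O(1)$, the record process is slower than the optimal ones by an unbounded factor. This can happen for bounded errors too, for instance for the density proportional to $\exp(-1/(1-y^2))$, where $b_n\asymp\log^2n$.

**5.2. Power edge.** Now assume (A4) instead of (A3). Put
$$\gamma=\beta+d,\qquad W_n=F_0+l-Y_n=U_n+(l-Z_n),\qquad H(w)=P\{W_1\le w\}.$$
For small $w$, the density of $W_1$ is $\int_0^wg(l-w+u)f(u)\,du\asymp w^{\gamma-1}$. So $H(w)\asymp w^\gamma$, and there is a $\delta>0$ such that
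$$H(\lambda w)\ge\lambda^\delta H(w)\qquad\text{for }\lambda\ge1\text{ and small }\lambda w. \tag{11}$$
For large $n$ define $w_n$ by $H(w_n)=(\log\log n)/n$. This sequence decreases, and $w_n\asymp(n^{-1}\log\log n)^{1/\gamma}$.

THEOREM 4. *Assume* (A1), (A2) *and* (A4). *Every admissible process without return satisfies*
$$\limsup_{n\to\infty}\Delta_n/w_n\ge1\quad\text{almost surely.}$$
*Equality holds for the record process.*

Proof. 1. For the record process, $\Delta_n\le\min_{k\le n}W_k$, and the upper bound is the classical one for minima [9]. Let $\theta>1$, $1<q<\theta^\delta$ and $k_j=\lceil q^j\rceil$. By (11),
$$P\Big\{\min_{k\le k_j}W_k>\theta w_{k_{j+1}}\Big\}\le j^{-\theta^\delta/q+o(1)}.$$
This is summable, so $\limsup\Delta_n/w_n\le\theta$.

2. For the lower bound fix $0<\theta<1$. Now put $\varepsilon_n=\theta w_n$, and let $\Omega_0$ be the event that $\Delta_n\le\varepsilon_n$ for all large $n$. We must show that $P(\Omega_0)=0$. Choose $\rho>1$ with $\rho^2\theta<1$. By (11),
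$$H(\rho^2\varepsilon_n)\le\alpha\,\frac{\log\log n}n,\qquad\text{where }\alpha=(\rho^2\theta)^\delta<1. \tag{12}$$
There is a $p\in(0,1)$ such that, for all small $u$,
$$\pi_{l-w}\big((\rho u,\infty)\big)\ge p\qquad\text{whenever }w\ge\rho^2u. \tag{13}$$
Indeed, for $w=\rho^2u$ the left-hand side is at least $cw^{1-\gamma}\int_{w/\rho}^w(w-v)^{\beta-1}v^{d-1}dv$, which is a positive constant. Larger $w$ are covered by (a).

3. Choose $a$ with $1<a<1/\alpha$. For the rest of the proof put
$$k_j=\lceil\exp(j^a)\rceil,\qquad L_j=(\log j)^{2/d},\qquad A_j=\{\varepsilon_{k_j}/L_j\le\Delta_{k_j}\le\varepsilon_{k_j}\}.$$
We claim that
$$\sum_j1_{A_j}/j=\infty\quad\text{almost surely on }\Omega_0. \tag{14}$$
By (b), (c) and (13), almost surely on $\Omega_0$ only finitely many adopted points $\xi_n$ have $W_n\ge\rho^2\varepsilon_n$. Also $\kappa_n\to\infty$ on $\Omega_0$.

Fix a large $n_0$. Let $B_j$ be the event that some $n$ with $n_0\le n\le k_j$ has both $l-Z_n\le\rho^2\varepsilon_n$ and $U_n\le\varepsilon_{k_j}/L_j$. By the preceding paragraph, almost surely on $\Omega_0$ and for large $j$, the event $A_j$ occurs whenever $B_j$ does not. Since $\beta<\gamma$,
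$$P(B_j)\le C\Big(\frac{\varepsilon_{k_j}}{L_j}\Big)^d\sum_{n_0\le n\le k_j}\varepsilon_n^\beta\le CL_j^{-d}\,k_j\varepsilon_{k_j}^\gamma\le\frac C{\log j}.$$
Thus $\sum_{j\le k}1_{B_j}/j=o(\log k)$ in probability. The series $\sum(1-1_{B_j})/j$ therefore diverges almost surely, which proves (14).

4. Let $\mathfrak A_n'=\sigma(\mathfrak A_n,\Delta_n)$. We show that, for large $j$,
$$P\{\Delta_n>\varepsilon_n\text{ for some }n\in(k_j,k_{j+1}]\mid\mathfrak A_{k_j}'\}\ge1/j\quad\text{on }A_j. \tag{15}$$
The idea is to estimate the probability that no very promising point arrives and that every move makes matters worse.

Work on $A_j$. Let $\tau$ be the first $n\in(k_j,k_{j+1}]$ with $\Delta_n>\varepsilon_n$, and let $\tau=k_{j+1}$ if there is none. For $k_j<n\le\tau$ put
$$V_n=\frac{1\{W_n>\rho^2\Delta_{n-1}\}}{1-H(\rho^2\Delta_{n-1})}\cdot\begin{cases}1&\text{if }\kappa_n=\kappa_{n-1},\\ p^{-1}\,1\{\Delta_n>\rho\Delta_{n-1}\}&\text{if }\kappa_n=n.\end{cases}$$
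Condition first on $\mathfrak A_n$ and use (b) and (13). Then use the independence of $W_n$ from $\mathfrak A_{n-1}'$. This gives $E[V_n|\mathfrak A_{n-1}']\ge1$ on $\{n\le\tau\}$. Hence the product $V=\prod_{k_j<n\le\tau}V_n$ satisfies $E[V|\mathfrak A_{k_j}']\ge1$.

Suppose that $V>0$. Then $\Delta_n$ is non-decreasing on $[k_j,\tau]$, and each move multiplies it by more than $\rho$. For large $j$ we have $\varepsilon_{k_{j+1}}<\varepsilon_{k_j}/L_j\le\Delta_{k_j}$, so the event in (15) occurs.

Moreover, $\Delta_{\tau-1}\le\varepsilon_{\tau-1}\le\varepsilon_{k_j}$, so the number of moves is at most $1+\log L_j/\log\rho=O(\log\log j)$. There are at most $\tau-1$ factors in $V$, and by (12) each of them has
$$H(\rho^2\Delta_{n-1})\le H(\rho^2\varepsilon_{\tau-1})\le\alpha\,\frac{\log\log k_{j+1}}{\tau-1}=o(1).$$
Therefore
$$V\le p^{-O(\log\log j)}\exp\big((\alpha+o(1))\log\log k_{j+1}\big)=j^{a\alpha+o(1)}\le j.$$
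So $V$ is at most $j$ times the indicator of the event in (15), and (15) follows.

By (14), (15) and (c), almost surely on $\Omega_0$ we have $\Delta_n>\varepsilon_n$ infinitely often. Hence $P(\Omega_0)=0$. ∎

Theorem 1 allows returns, but in Theorem 4 they must be excluded, as the following example shows. Let both the errors and the gaps be uniformly distributed. For some $h>0$ and all small $u\le w$,
$$H(w)=hw^2,\qquad P\{W_1\le w,\ U_1\le u\}=h(2wu-u^2).$$
Fix $\theta>1/\sqrt3$. Let the process adopt $\xi_n$ if $W_n\le\theta w_n$, and otherwise go back to the best point adopted so far. This process uses $F_0$ and exact values, and it is admissible.

Put $k_j=\lceil q^j\rceil$ with $q>1$. If $\Delta_n>\theta w_n$ for some $n\in(k_j,k_{j+1}]$, then no $k$ with $n_0\le k\le k_j$ has both $W_k\le\theta w_k$ and $U_k\le\theta w_{k_{j+1}}$. These events are independent, and their probabilities add up to
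$$\theta^2\big(4q^{-1/2}-q^{-1}+o(1)\big)\log j.$$
For $q$ close to one, the coefficient of $\log j$ exceeds one. The Borel–Cantelli lemma gives $\limsup\Delta_n/w_n\le\theta$ almost surely, and $\theta$ may be taken smaller than one.
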